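# Which Data Collection Diagrams Admit Consistent Range Approximation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent range approximation certifies a classifier by bounding its unfairness over every population that could have produced a selection-biased dataset. We determine the complexity of finding the sharp range for every fixed data collection diagram. The setting has observed finite attributes, one selection node, a strictly positive biased table given exactly, and no external data. The domains, groups and classifier are part of the input, and the query has a fixed number of strata. A graphical test separates three classes. In the first, the range is computable exactly in polynomial time. In the second, exact certification is coNP-hard, but the range can be approximated within $\varepsilon$ in time polynomial in the input and $1/\varepsilon$. For every remaining diagram, approximation within inverse-polynomial error is NP-hard, already for two strata, as in equality of odds. In the first two classes, a nearly optimal certifiably fair randomized classifier can also be trained in polynomial time, up to additive error in loss and fairness.

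## 1 Introduction

A classifier that looks fair on selected records may be unfair on the population where it is deployed. Zhu, Galhotra, Sabri and Salimi [1] treat this as a problem of consistent query answering. A causal diagram describes how the data were collected, each population compatible with the diagram and the data is a *repair*, and a fairness certificate must hold on every repair. They call the task of bounding a fairness query over all repairs **consistent range approximation** (CRA).

Their bounds use one conditional independence involving the selection node. They leave the full set of repairs uncharacterized, although the other independences in the diagram can exclude many populations. This raises the question behind the framework: **for which diagrams can the best valid certificate be computed efficiently?**

**Example 1.1.** In the policing example of [1], the diagram contains Race → Traits ← ZIP, and selection depends on Traits and ZIP. Every repair must make Race independent of ZIP. We show that the sharp range can be approximated efficiently here. Now let selection also depend on two further attributes, Stop and Search, each with parents Traits and ZIP. Approximation becomes NP-hard. Adding the edge Stop → Search makes it tractable again.

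We answer the question for all diagrams over observed attributes, for strictly positive tables and without external data (Theorem 2.3). Certain colliders and their descendants are called *heavy*. Unless P = NP, a fully polynomial approximation scheme exists exactly when the heavy nodes satisfy a local condition and form one directed path. Along this path, parents that directly affect selection are never dropped, and other earlier nodes are never picked up as new parents. We call such diagrams **serial**.

Section 2 defines the problem and states the classification. Section 3 characterizes the repairs of serial diagrams and derives algorithms for certification and training. Section 4 proves the matching lower bounds. Section 5 discusses related work.

## 2 Preliminaries and Background

### 2.1 Repairs and consistent ranges

A *data collection diagram* is a DAG $G$ on attributes $V$, together with the set $U\subseteq V$ of parents of the selection node. We write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{Fa}(j)=\mathrm{Pa}(j)\cup\{j\}$. The biased data are a strictly positive rational distribution $Q$, listed as a table over the product of the attribute domains.

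**Definition 2.1 (Repair).** A *repair* is a distribution $P$ that is Markov to $G$ and has the form $P(v)=Q(v)\,r(v_U)$ for a positive function $r$.

Selecting from $P$ with probability proportional to $1/r$ yields $Q$. This is the large-sample form of the repairs in [1], with positive selection probabilities. Our algorithms assume that a repair exists. In every hard instance we construct, $Q$ is itself a repair.

A *fairness query with $K$ strata* consists of disjoint nonempty events $\Gamma_{a,0},\Gamma_{a,1}$ for $a\le K$, which are the two groups in each stratum, and a table $h$ of acceptance probabilities. Its value is
$$F(P)=\frac1K\sum_{a\le K}\bigl|\mathbb E_P[h\mid\Gamma_{a,1}]-\mathbb E_P[h\mid\Gamma_{a,0}]\bigr|.$$
Statistical parity and equality of opportunity have $K=1$, and equality of odds has $K=2$. The bounds CLB and CUB are the infimum and supremum of $F$ over repairs.

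We study data complexity, so $G$, $U$ and $K$ are fixed. The input consists of the domains (singletons are allowed), $Q$, $h$ and the groups, which may be any predicates on records. An *approximation scheme* computes CLB and CUB within additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.

Given the ancestors of $U$, the other attributes have the same conditional law in every repair as in $Q$. We can therefore delete them and replace functions of the record by their conditional expectations (cf. [7]). **From now on, $V$ consists of $U$ and its ancestors, and $W=V\setminus U$.**

### 2.2 Serial diagrams

A node $j$ is *regular* if $\mathrm{Pa}(j)\subseteq U$, or if $\mathrm{Pa}(j)\subseteq\mathrm{Fa}(t)$ for some parent $t$. It is *light* if it and all its ancestors are regular, and *heavy* otherwise. We fix a topological order with the light nodes first.

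**Definition 2.2 (Serial diagram).** A diagram is *serial* if the following hold.

* **(S1)** Let $w\in W$ be a parent of a heavy node $j$. Every other $W$-parent of $j$ is adjacent to $w$. If two nonadjacent parents of $j$ are both adjacent to $w$, then both are parents of $w$.
* **(S2)** The heavy nodes form a directed path $v_1\to\dots\to v_m$, possibly empty, and for $l<m$,
$$\mathrm{Pa}(v_l)\cap U\subseteq\mathrm{Pa}(v_{l+1}),\qquad \mathrm{Pa}(v_{l+1})\cap W\subseteq\mathrm{Fa}(v_l).$$

Both conditions can be checked in time polynomial in $|V|$.

**Theorem 2.3 (Classification).** *Fix a data collection diagram.*

1. *If it has no heavy node, then for every fixed $K$, CLB and CUB are computable exactly, as algebraic numbers, in polynomial time.*
2. *If it is serial and has a heavy node, then there is an approximation scheme for every fixed $K$. Deciding whether $\mathrm{CUB}\le1/2$ is coNP-hard for $K=1$.*
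3. *If it is not serial, then approximating CUB within some inverse-polynomial additive error is NP-hard for $K=2$.*

For a node $j$, let $N_j$ be the set of its parents that lie in $W$ or are adjacent to one of its $W$-parents.

**Lemma 2.4.**

1. *A light node has no two nonadjacent parents of which one is in $W$.*
2. *If (S1) holds, $j$ is heavy and $N_j\neq\emptyset$, then $N_j\subseteq\mathrm{Fa}(t)$, where $t$ is the last node of $N_j$.*
3. *If (S1) holds and $j$ is heavy with only light parents, then $j$ has a $W$-parent. It also has a parent $b\in U$ adjacent to none of its $W$-parents.*

*Proof.* (1) Take the earliest counterexample. It is regular, so both parents lie in $\mathrm{Fa}(t)$ for some parent $t$. Neither equals $t$, because they are nonadjacent. Then $t$ is an earlier counterexample.

(2) If $t\in W$, it is adjacent to all other $W$-parents by (S1). Otherwise $t$ is a child of a $W$-parent $w$. Every other $W$-parent is adjacent to $w$, and hence to $t$ by (S1). So $\mathrm{Fa}(t)$ contains all $W$-parents. Now let a parent $u\ne t$ be adjacent to a $W$-parent $w'$. Either $w'=t$, or $w'\to t$ and (S1) makes $u$ adjacent to $t$.

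(3) The node $j$ is not regular. So it has a $W$-parent, and by (2) it has a parent outside $N_j$. ∎

## 3 CRA on Serial Diagrams

Throughout this section the diagram is serial.

### 3.1 Characterizing the repairs

A *root* is a light node with $\mathrm{Pa}(j)\subseteq U$. Every other node $j$ is assigned a parent $t(j)$ and a scope $F_j\subseteq\mathrm{Pa}(j)\cap\mathrm{Fa}(t(j))$:

* If $j$ is light, then $F_j=\mathrm{Pa}(j)$ and $t(j)$ witnesses its regularity.
* If $j=v_1$, then $F_j=N_j$ and $t(j)$ is the last node of $N_j$.
* If $j=v_l$ with $l>1$, then $t(j)=v_{l-1}$ and $F_j=\mathrm{Pa}(j)\cap\mathrm{Fa}(v_{l-1})$.

Roots have $F_j=\emptyset$.

**Lemma 3.1.** *If $k$ precedes $j$, then $\mathrm{Fa}(k)\cap\mathrm{Pa}(j)$ is contained in $U$ or in $F_j$.*

*Proof.* This is clear for light $j$. Let $j=v_l$, and suppose the intersection contains some $w\in W$. If $l>1$, then (S2) makes $v_{l-1}$ the last node of $N_j$. So $N_j\subseteq F_j$ for every $l$.

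An element $x$ of the intersection outside $N_j$ lies in $U$ and is not adjacent to $w$. Then $k$ is a common child of $x$ and $w$, so it is heavy by Lemma 2.4(1). Hence $l>1$, and (S2) gives $x\in\mathrm{Pa}(v_{l-1})$. ∎

Expand $Q$ by multiplicative Möbius inversion, as in the Hammersley–Clifford theorem [19]. Since a repair exists, every nontrivial factor is supported in $U$ or in a family. We can thus compute positive rational tables $\psi_j$ on $\mathrm{Fa}(j)$ such that $Q/\prod_j\psi_j$ depends only on $U$.

Let $\mathcal C$ be the polyhedral cone of nonnegative tuples $\Phi=(\phi_{v_1},\dots,\phi_{v_m},\beta)$ that satisfy
$$\sum_{v_l}\psi_{v_l}\,\phi_{v_{l+1}}=\phi_{v_l}\qquad\text{for all }l\le m\text{ and all values of }\mathrm{Pa}(v_l).\tag{1}$$
Here $\phi_j$ is a table on $F_j$, and $\phi_{v_{m+1}}=\beta$ is a table on $\mathrm{Fa}(v_m)\cap U$. If $m=0$, omit $\Phi$.

The *tree* of a root $\rho$ consists of $\rho$ and the light nodes that reach it by iterating $t$. Their parents lie in the tree or in $\mathrm{Pa}(\rho)$. Suppose tables $\alpha_j$ on $\mathrm{Fa}(j)\cap U$ are given for the light nodes. Form the product of $\psi_j\alpha_j$ over the tree, and multiply by $\phi_{v_1}$ if $t(v_1)$ is in the tree. Summing over the tree's variables gives a function $M_\rho$ of $\mathrm{Pa}(\rho)$.

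**Proposition 3.2.** *The repairs are exactly the distributions*
$$P=\frac{\beta\,\prod_j\psi_j\prod_{j\text{ light}}\alpha_j}{\prod_{\rho}M_\rho}\tag{2}$$
*with positive tables $\alpha_j$ and positive $\Phi\in\mathcal C$.*

*Proof.* Let $P=\prod_jp_j$ be a repair, where $p_j$ is the conditional law of $j$ given its parents. We first find positive tables $\alpha_j$ on $\mathrm{Fa}(j)\cap U$ and $\phi_j$ on $F_j$ for all nodes, with $\phi_j=1$ at roots, such that
$$p_j=\psi_j\,\alpha_j\prod_{t(k)=j}\phi_k\Big/\phi_j.\tag{3}$$
We work backwards through the order. The invariant on reaching $j$ is that
$$\sum_{k\le j}\log\frac{p_k}{\psi_k}-\sum_{k>j,\ t(k)\le j}\log\phi_k$$
depends only on $U$. This holds at the last node because $P$ is a repair.

Put $g=\log(p_j/\psi_j)-\sum_{t(k)=j}\log\phi_k$, a function on $\mathrm{Fa}(j)$. Every other term of the invariant is supported in the family of an earlier node. Fix the variables outside $\mathrm{Fa}(j)$. By Lemma 3.1, $g$ is then a function on $\mathrm{Fa}(j)\cap U$ plus a function on $F_j$. Writing $g=\log\alpha_j-\log\phi_j$ gives (3) and preserves the invariant.

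By (S2), $\alpha_{v_l}$ involves only variables of $F_{v_{l+1}}\cap U$. For $l=1,\dots,m-1$ in turn, multiply it into both $\phi_{v_{l+1}}$ and $\alpha_{v_{l+1}}$, and replace it by 1. No $p_j$ changes. With $\beta=\alpha_{v_m}$, normalization of the heavy kernels is now (1). Normalization of the light kernels gives $M_\rho=1$, so the product of (3) is (2).

Conversely, take $\alpha$ and $\Phi$. At each light non-root, define $\phi_j$ as the normalizer in (3). At each root, divide $\alpha_\rho$ by $M_\rho$. Then (3) defines stochastic kernels whose product is (2), and this product differs from $Q$ by a function of $U$. ∎

### 3.2 Approximating the range

The heavy part of (2) is linear. The light part is not, but a fixed number of rates can be reproduced using only boundedly many of its parameters. A *rate* is a ratio $\mathbb E_Pf/\mathbb E_Pg$, for rational tables $0\le f\le g$ with $g\ne0$.

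**Proposition 3.3.** *Fix $R$. Given $R$ rates and $\varepsilon>0$, one can list rational distributions, in time polynomial in the input size and $1/\varepsilon$, such that:*

* *each listed distribution is a limit of repairs, and all $R$ rates are defined on it;*
* *every repair has all its rates within $\varepsilon$ of those of some listed distribution.*

*Proof.* **Step 1: bounded supports.** A *box* restricts each light node $j\in U$ to a nonempty set $S_j$ of values. A *box distribution* is given by (2) inside the box and is zero outside it. The sums defining $M_\rho$ are restricted to the box and must be positive there. The parameters may be nonnegative, and (1) is still imposed for all parent values.

Summing out the heavy path and then the trees, in reverse order of their roots, shows that a box distribution has mass one. It is a limit of repairs: make $\alpha$ and $\Phi$ positive by a vanishing perturbation, with $\alpha\to0$ outside the box.

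We claim that the $2R$ expectations of any repair are attained on a box of constant size. Order the light nodes tree by tree, following the order of the roots and keeping the order within each tree. This is still a topological order. Process the light nodes of $U$ in this order.

Suppose $j$ is in the tree of $\rho$, and let $s$ be the product of the sizes of the sets already chosen. All of $\mathrm{Pa}(\rho)$ has been processed, so $M_\rho$ has at most $s$ entries in the box. These entries are linear in $\alpha_j$, and no other denominator involves $\alpha_j$. With the entries held fixed, the $2R$ expectations are also linear in $\alpha_j$.

By Carathéodory's theorem for cones, some nonnegative $\alpha_j$ with at most $2R+s$ nonzero entries preserves all these quantities. Let $S_j$ be the set of values of $j$ that occur in those entries. This proves the claim.

There are polynomially many such boxes, and we treat each separately. By continuity, we may take $\alpha$ positive inside the box.

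**Step 2: bounded dimension.** On a fixed box, $\alpha$ has a constant number of entries. For each point of the box, sum the numerators of the expectations, and the terms of $M_\rho$, over the remaining variables. This shows that the rates depend on $\Phi$ only through a constant number of linear forms $y(\Phi)$ with nonnegative coefficients. Omit any form whose coefficients are all zero.

After clearing denominators, each rate is $A/(A+A')$. Here $A$ and $A'$ are polynomials in $(\alpha,y)$ of constant degree, with nonnegative coefficients of polynomial bit length. Discard the box if some $A+A'$ vanishes identically.

**Step 3: bounded scales.** By Carathéodory's theorem again, $y(\Phi)=\sum_s\lambda_s\,y(\Phi^s)$ for a constant number of extreme rays $\Phi^s$ of $\mathcal C$, with $\lambda_s>0$. The rays can be represented with polynomial bit length. After substitution, $A$ and $A'$ become polynomials in $(\alpha,\lambda)$ whose nonzero coefficients lie in $[2^{-B},2^B]$, for a polynomially bounded $B$.

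For each pair of monomials, record the logarithm of their ratio, truncated to $[-T,T]$. For a suitable $T=O(B+\log(1/\varepsilon))$, these records determine every rate within $\varepsilon$, because monomials smaller than the largest by a factor $2^T$ are negligible.

The vectors $(\log\alpha,\log\lambda)$ with the same records form a nonempty polyhedron. Its constraint matrix is integral, with constant size and bounded entries, and its right-hand sides lie in $[-T,T]$. By Cramer's rule it contains a point of norm $O(T)$. So, at a cost of $\varepsilon$, we may assume that all entries of $\alpha$ and $y$ lie in $[2^{-T'},2^{T'}]$, where $T'=O(T)$.

**Step 4: enumeration.** Cover this range by intervals of ratio at most $1+\varepsilon$. For each resulting grid cell of $y$, use linear programming to look for $\Phi\in\mathcal C$ with $y(\Phi)$ in the cell. Combine every $\Phi$ found with every grid point for $\alpha$, and list the box distribution.

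This gives $(T'/\varepsilon)^{O(1)}$ distributions per box. The polynomials have nonnegative coefficients and constant degree, so rounding changes each rate by $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

Taking the minimum and maximum of $F$ over the list, with $R=2K$, gives the approximation scheme of Theorem 2.3(2).

If there are no heavy nodes, Steps 1 and 2 leave polynomially many semialgebraic optimization problems of constant dimension and degree. Quantifier elimination solves each exactly in polynomial time [18]. This proves Theorem 2.3(1).

### 3.3 Fair ML with CRA

Consider randomized classifiers given as tables over a chosen set of features, with zero-one loss measured on $Q$. The next result solves the constrained training problem of [1] for this class, with the sharp CUB as the constraint.

**Corollary 3.4.** *Fix a serial diagram and $K$. Given $\tau\ge0$ and $\varepsilon>0$, one can find a classifier with $\mathrm{CUB}\le\tau+\varepsilon$ whose loss exceeds the optimum under $\mathrm{CUB}\le\tau$ by at most $\varepsilon$. The running time is polynomial in the input size and $1/\varepsilon$.*

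*Proof.* For each $\ell$, the function $\max\{\mathrm{CUB}(h)-\tau,\ \mathrm{loss}(h)-\ell\}$ is convex and 2-Lipschitz on a cube $[0,1]^N$. The worst listed distribution in Proposition 3.3 supplies an $O(\varepsilon)$-subgradient. Projected subgradient descent minimizes the function within $O(\varepsilon)$ in $O(N/\varepsilon^2)$ steps. Try all multiples $\ell$ of $\varepsilon$ up to $1+\varepsilon$, take the smallest whose computed minimum is at most this error bound, and rescale $\varepsilon$. ∎

## 4 Hardness of CRA

Except in Section 4.4, we reduce from Independent Set: does a graph $H$ on $n$ vertices have an independent set of size $k$, where $1\le k<n$? We use four conventions.

* Unused attributes have one value. A used attribute may be a tuple of coordinates.
* A *coin* is an extra coordinate of a $W$-node that is independent of everything under $Q$. It stays independent, with the same law, in every repair. Coins let us assign groups and predictions with prescribed rational probabilities given the record.
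* A *probe* from $d$ is a directed path from $d$ whose last node is in $U$ and whose other nodes are in $W$. Every node has one. A probe *misses* $c$ if one of its nodes is not a child of $c$.
* A *copy factor* on a set $D$ is the symmetric stochastic kernel $(1-\delta)[x=x']+\delta/|D|$.

### 4.1 Three local obstructions

Consider the following configurations among the parents of a node $d$.

* **(O1)** Parents $w\in W$ and $c$ are nonadjacent, and either $c\in W$ or some probe from $d$ misses $c$.
* **(O2)** Parents $f$ and $g$ are nonadjacent, both are adjacent to a parent $w\in W$, and they are not both parents of $w$.
* **(O3)** Parents $w\in W$ and $b\in U$ are nonadjacent. A third parent $c\in U$ is not a child of both, and some probe from $d$ misses $c$.

**Proposition 4.1.** *Theorem 2.3(3) holds for every diagram containing one of these obstructions.*

*Proof.* Let $J=V(H)\cup\{0,*\}$. For $\theta\in\mathbb R^J$ put $\xi_a=\theta_a-\theta_0$, and consider the quadratic equations
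$$\xi_a(\xi_a-\xi_*)=0\ \ (a\in V(H)),\qquad \xi_a\xi_{a'}=0\ \ (aa'\in E(H)),\qquad \theta_0\Bigl(\sum_{a\in V(H)}\xi_a-k\xi_*\Bigr)=0.$$
They are linear in $\theta\theta^\top$, so they define a space $\mathcal L$ of symmetric matrices that contains the all-ones matrix. A positive solution with $\theta_*\ne\theta_0$ yields an independent set of size $k$. Conversely, such a set $S$ yields the solution $\theta=1+\kappa 1_{S\cup\{*\}}$ for every $\kappa>0$.

*Programming a probe.* Let $Z$ be the parents named in the obstruction. Keep only $Z$ and a probe from $d$, using the probe named in the obstruction if there is one. Suppose $Z$ has $N$ joint values. Let $L\subseteq\mathbb R^N$ be a rational subspace containing the constants, and let $\ell_x$ be the orthogonal projection of the $x$-th unit vector onto $L$.

Under $Q$, let $Z$ be uniform, and let $d$ take the value $(x,\pm)$ with probability $(1\pm\ell_x(z)/2)/(2N)$. Each later probe node copies its predecessor, with $\delta=1/(2|V|)$.

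In any repair, the marginal on $Z$ is proportional to
$$M(z)=\sum_dQ(d\mid z)\,\varrho(d,z_U),\qquad \varrho=\mathbb E_Q[r\mid d,z].$$
For fixed $z_U$, this agrees with a member of $L$.

Suppose a probe node $x$ is not a child of $c\in Z\cap U$. Its conditional law given the earlier nodes does not involve $c$, either in $P$ or in $Q$. So $\mathbb E_Q[r\mid x,z]$ is a function of $z_U$ times a function not involving $c$. Averaging back along the probe gives the same factorization for $\varrho$.

Conversely, let $v\in L$ with $\|v\|_\infty\le1/(8N)$. The weights $\varrho(x,\pm)=1\pm2Nv_x$ give $M=1+v$. They lie in $[3/4,5/4]$ and have mean one, so undoing the copy noise gives positive weights at the end of the probe. We may also multiply by any positive function of $z_U$. Given $Z$, the probe remains a Markov chain in which only $d$ depends directly on $Z$. The result is therefore a repair whenever its marginal on $Z$ is Markov.

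*Choosing $L$.* Let $s$ and $s'$ range over $J$.

* For (O1), take $w=s$, $c=s'$ and $L=\mathcal L$. The marginal is a member of $\mathcal L$ times a function of $s'$. Independence of $w$ and $c$ forces that member to have rank one. The choice $M=\theta_s\theta_{s'}$ gives a repair. Let $\Gamma$ be the sure event.
* For (O2), take $f,g$ binary and $w=(s,s')$. Let $L$ require that the slice $M_{00}$ be constant, that $M_{10}$ depend only on $s$, that $M_{01}$ depend only on $s'$, and that $M_{11}\in\mathcal L$. Independence of $f$ and $g$ given $w$ says $M_{00}M_{11}=M_{10}M_{01}$ entrywise, so $M_{11}$ has rank one. The choice $M=\theta_s^f\theta_{s'}^g$ gives a repair. Let $\Gamma=\{f=g=1\}$.
* For (O3), take $w=s$, $c=s'$ and $b$ binary. Let $L$ require that the slice $b=0$ depend only on $s$, and that the slice $b=1$ lie in $\mathcal L$. The marginal has this form up to a factor depending on $(b,c)$. Independence of $w$ and $b$ given $c$ forces the second slice to have rank one. The choice $M=\theta_s\theta_{s'}^b$, multiplied by $\theta_{s'}^{-b}$, gives a repair. Let $\Gamma=\{b=1\}$.

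In every repair, the law of $s$ given $s'$ and $\Gamma$ is thus proportional to a positive solution $\theta$. Use the groups $\Gamma\cap\{s'=0\}$ and $\Gamma\cap\{s'=*\}$. Accept $s=*$ in the first group and $s=0$ in the second. Then $F=|\theta_*-\theta_0|/\sum_a\theta_a$.

On no-instances, $\mathrm{CUB}=0$. On yes-instances, $\kappa=1/(24N)$ gives an inverse-polynomial value. A coin splits the stratum into two identical strata. ∎

### 4.2 Confining a distribution to a polytope

A *source* $(w,b,d)$ consists of nonadjacent parents $w\in W$ and $b\in U$ of a node $d$, together with a probe from $d$ that does not miss $b$. Call the last node of this probe $y$.

Let $\Pi$ be a polytope of distributions on a finite set of *cells*. It is given by linear inequalities, and some known positive $\mu^\circ$ satisfies them all strictly. The *control for $\Pi$* is the following construction.

* Node $w$ has a cell coordinate $X$, and possibly a bit. Let $\Omega$ be the set of their joint values.
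* Node $b$ has a *switch*, whose value is $0$ or one of the inequalities $\iota$.
* Each probe node has a *label* in a set $D$ of size $|\Omega|^2$ that contains the cells. Copy factors join consecutive labels.
* A kernel $\Xi$ generates $w$ from the label of $d$ and the switch. With probability $\delta$, its output is uniform.
* Otherwise, for switch $0$, the kernel copies the label to $X$, sending non-cells to one fixed cell. For this switch it does not generate the bit.
* For switch $\iota$, it instead samples from a vertex, indexed by the label, of the polytope of laws on $\Omega$ whose $X$-marginal satisfies $\iota$. There are at most $|\Omega|^2$ vertices, and every one is indexed.

**Lemma 4.2.**

1. *Suppose that, for nonzero switch, $\Xi$ is the only factor of $Q$ involving $X$ or the bit of $w$. If a repair makes $X$ independent of the switch given some other coordinates, then each conditional law of $X$ given those coordinates is within total variation distance $\delta$ of $\Pi$.*
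2. *For each rational $\varepsilon'>0$, every sufficiently small $\delta$, of polynomial bit length, has the following property. Take a law on $\Omega$ that is positive and satisfies the inequalities, both with margin $\varepsilon'$. For each switch $\iota$, this law is obtained by drawing the label of $y$ from a positive law $\gamma(\cdot\mid\iota)$ and applying the copy factors and $\Xi$. For switch $0$, the same holds for its $X$-marginal, with mass at most $\varepsilon'$ on non-cells.*

*Proof.* (1) Reweighting by $r$ leaves $\Xi$ as the conditional law of these coordinates given everything else. Under switch $\iota$, the law of $X$ is therefore $(1-\delta)\mu+\delta\cdot\text{uniform}$, where $\mu$ satisfies $\iota$. By independence, the same $\mu$ serves every $\iota$.

(2) The output law is $(1-\delta')\sum_x\gamma(x)\,\text{vertex}_x+\delta'\nu$, where $\delta'=O(\delta)$ and $\nu$ does not depend on $\gamma$. If $\lambda$ is the desired law, then $(\lambda-\delta'\nu)/(1-\delta')$ is still an interior point. It is therefore a positive mixture of all the vertices. For switch $0$, argue with the simplex on the cells. Non-cells only duplicate a vertex, so their weights can be made small. ∎

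The next lemma turns a target probability and a forbidden event into a fairness query.

**Lemma 4.3.** *Let $\sigma$ be a binary coordinate, let $E$ and $B$ be events, and let $\pi^*\in[0,1]$ be rational. Put*
$$\pi_\sigma=P(E\mid\sigma),\qquad e_\sigma=P(B\mid\sigma),\qquad\Delta=\sum_\sigma\bigl((\pi_\sigma-\pi^*)^2+e_\sigma\bigr).$$
*Using a coin, one can define a query with two strata such that $\Delta/27\le5/6-F\le\Delta/4$ on every repair.*

*Proof.* The strata are the values of $\sigma$. Put $q^*=(1+\pi^*)/3$. Assign a record to group 1 with probability $(1+1_E)/3$, and to group 0 otherwise. Let it be in group 1 and rejected with probability $(q^{*2}+1_B)/6$. Let it be in group 0 and accepted with probability $(1-q^*)^2/6$.

With $q=(1+\pi_\sigma)/3\in[1/3,2/3]$, the disparity in stratum $\sigma$ is
$$\frac56-\frac16\left(\frac{(q-q^*)^2}{q(1-q)}+\frac{e_\sigma}{q}\right)>0.$$
Averaging over $\sigma$ gives the bounds. ∎

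### 4.3 Diagrams that are not serial

By Proposition 4.1, we may assume that there is no obstruction. Then (S1) holds. Let $d$ be the first heavy node. Take $b$ from Lemma 2.4(3), and let $w$ be any $W$-parent of $d$. Since (O1) is absent, every probe from $d$ makes $(w,b,d)$ a source.

The nodes $w$ and $b$ have no common light child. In every repair they are therefore independent given the other light nodes, as Lemma 4.2(1) requires.

Put $\eta=1/(4n^2)$ and $\Lambda=(4/\eta)^2$. We choose a small $\varepsilon$, and then a smaller $\delta\le\eta/4$, both of polynomial bit length. Each reduction below has two properties:

* **(Yes)** On yes-instances, some repair has $\Delta=O(\Lambda\varepsilon)$.
* **(No)** On no-instances, every repair has $|\pi_\sigma-\pi^*|+2e_\sigma\ge\eta/2$ for some $\sigma$.

By Lemma 4.3, these properties give a gap of $\Omega(\eta^2)$ in CUB.

#### Reductions with one source

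The cells are $V(H)\cup\{\bot\}$. Let $\Pi$ consist of the laws with
$$\mu(a)=\frac1{2n}+\eta\theta_a,\qquad0\le\theta_a\le1,\qquad\theta_a+\theta_{a'}\le1\quad(aa'\in E(H)),$$
and with the remaining mass on $\bot$. The choice $\theta\equiv1/4$ gives $\mu^\circ$. Put $\pi^*=k/(2n)+k\eta$.

An independent set $S$ of size $k$ has $\mu(S)=\pi^*$ for $\theta=1_S$. On a no-instance, every $S\subseteq V(H)$ and every $\mu\in\Pi$ satisfy
$$|S|\le k\ \Rightarrow\ \mu(S)\le\pi^*-\eta,\qquad |S|>k\ \Rightarrow\ \mu(S)\ge\pi^*+\eta.\tag{4}$$
It remains to force a repair to choose a set $S$.

Take a directed tree in $G$, rooted at $w$, that contains $w\to d$ and a probe from $d$. Install the control on this probe. Give labels to the other tree nodes as well, with copy factors on the remaining edges. The coordinate $X$ serves as the label of $w$.

A *decision at $f$* uses a probe from $f$ inside the tree. Each node of that probe gets a bit, and copy factors join consecutive bits. A factor at the last node sets its bit according to a rule with probability $1-\varepsilon$, and to the opposite value otherwise. The default rule is $[\text{label}\in S]$. We use three arrangements.

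**Agreement.** Two nonadjacent tree nodes $f<g$ have disjoint probes in the tree. Place decisions at both, and let $\sigma$ be a fair coin. Let $E$ say that $X\ne\bot$ and the bit of $f$ is 1. Let $B$ contain the event that the bits of $f$ and $g$ differ.

We allow $f=w$ if its probe leaves by a second edge $w\to j$, where $j$ is a child of $b$. In that case, for nonzero switch, this edge carries no copy factors and the label of $j$ is uniform.

**Signal.** The tree contains an edge $i\to j$ with $i\in U$, followed by a probe from $j$. A light node $c\in U$ is a parent of $i$ but not of $j$. Let $\sigma$ be a coordinate of $c$.

Node $i$ gets a bit that equals $\sigma\oplus[\text{label}\in S]$ with probability $1-\varepsilon$. This bit is copied along the probe from $j$. Place a decision at $j$, with the rule "copied bit $\oplus\,[\text{label}\in S]$". Let $E$ say that $X\ne\bot$ and the bit of $i$ differs from $\sigma$. Let $B$ contain the event that the decision bit of $j$ differs from $\sigma$.

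**Tilt.** The tree contains $y\to i\to j$ with $i\in W$, followed by a probe from $j$. The node $c$ and the coordinate $\sigma$ are as in Signal. Place a decision at $i$ through $j$, and add the factor $\Lambda^{\sigma\cdot(\text{bit of }i)}$. Divide by the total weight below $y$, which is a function of $y$ and $c$. Let $E$ say that $X\neq\bot$ and the bit of $i$ is 1.

In each arrangement, let $T_a$ be the event that the switch is $0$, that $X=a$, and that all labels up to a given node equal $a$. That node is $g$, $j$ and $i$, respectively. Complete $B$ by adding the event that no $T_a$ occurs.

**Lemma 4.4.** *Each arrangement gives a reduction satisfying (Yes) and (No).*

*Proof.* For $\mu\in\Pi$ and $S\subseteq V(H)$, define $P_{\mu,S}$ as the product of the factors above and three further factors:

* a uniform law for $\sigma$;
* a fixed positive law for the switch, with mass $1-\varepsilon$ at $0$;
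* a law $\gamma$ for the label of $y$ given the switch.

By Lemma 4.2(2), we can choose $\gamma$ so that $X$ has law $(1-\varepsilon)\mu+\varepsilon\mu^\circ$ and $w$ has the same law under every switch. If $w$ has a bit, each of its values has probability at least $\varepsilon$ given $X$, so the required margin holds.

Given the switch and $\sigma$, this distribution is a Markov field on a tree. It therefore factors into a root law and one kernel per edge. The root law is constant by construction. The switch enters only the kernels on the control probe, and the kernel of $j$ when $f=w$. All these nodes are children of $b$. In Signal and Tilt, $\sigma$ enters only the kernel of $i$, because the factors that involve it sum out by normalization. Hence $P_{\mu,S}$ is Markov to $G$.

Every factor that depends on $(\mu,S)$ involves only nodes of $U$. So every $P_{\mu,S}$ is a repair of $Q=P_{\mu^\circ,\emptyset}$, which is computable in polynomial time. Take $S$ independent of size $k$, and take $\theta=1_S$. The switch is $0$ and all copies and rules succeed, except with probability $O(\Lambda\varepsilon)$. This proves (Yes).

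Now take any repair of a no-instance. We either obtain (No) directly or find a vertex set $S$ with
$$\pi_0\le P(X\in S\mid\sigma=0)+2e_0+\tfrac\eta4,\qquad \pi_1\ge P(X\in S\mid\sigma=1)-2e_1-\tfrac\eta4.\tag{5}$$
Both conditional laws of $X$ are within $\delta$ of $\Pi$, so (4) and (5) imply (No).

*Agreement.* The node $g$ is independent of $f$ given the other earlier nodes. Their bits are therefore independent given $T_a$. They differ with probability at least that of the less likely value of the bit of $f$. Let $S$ consist of the vertices $a$ for which 1 is the more likely value. Then $E$ and $\{X\in S\}$ differ with probability at most $P(B)$, which gives (5).

*Signal.* Since $c$ is not a parent of $j$, the decision bit of $j$ is independent of $\sigma$ given $T_a$ and the bit $x$ of $i$. Let $g_a(x)$ be its more likely value. Whenever $g_a(x)\ne\sigma$, the event $B$ has conditional probability at least $1/2$.

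If $g_a$ is constant for some vertex $a$, then $2e_\sigma\ge1/(2n)-\delta$ for one value of $\sigma$, and (No) follows. Otherwise each $g_a$ is the identity or the negation. Let $S$ be the set of vertices where it is the negation. Given $\sigma$, the events $E$ and $\{X\in S\}$ differ with probability at most $2e_\sigma$.

*Tilt.* The node $j$ is not a child of $c$. As in Proposition 4.1, the reweighting averaged back to $j$ is a function of the earlier $U$-nodes times a function not involving $c$. Given $T_a$, the odds of the bit of $i$ are therefore exactly $\Lambda$ times larger for $\sigma=1$ than for $\sigma=0$.

Let $S$ be the set of vertices where this bit is 1 with probability above $\eta/4$ under $\sigma=0$. On $S$, it is 1 with probability above $1-\eta/4$ under $\sigma=1$. This gives (5). ∎

#### A reduction with two sources

**Lemma 4.5.** *Let $(w',b',j)$ be a second source, with $j$ after $d$ and with the two probes disjoint. Suppose that one of the following holds.*

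* *(a) All parents of $j$ are light.*
* *(b) The node $b'$ is heavy, and it equals $y$ or comes after $y$. The node $w'$ is light and is not a parent of any node of the first probe.*

*Then there is a reduction satisfying (Yes) and (No).*

*Proof.* Install two controls with cell set $V(H)$, using separate coordinates where nodes coincide. The first requires $\mu(a)\le1/k$ for every vertex. The second requires $\mu'(a)+\mu'(a')\ge1/n$ for every edge. The uniform law satisfies both systems strictly. Call the cell coordinates $X$ and $X'$.

Let $B$ say that $X=X'$ or that some switch is nonzero. Take $E=\emptyset$ and $\pi^*=0$, and let $\sigma$ be a fair coin. For each $\mu$ and $\mu'$, form the independent product of the two control distributions, built as in Lemma 4.4. These products are Markov and differ only in factors on $U$. Let $Q$ be the product for uniform $\mu$ and $\mu'$.

For (Yes), take $\mu$ uniform on an independent set of size $k$ and $\mu'$ uniform on its complement.

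For (No), take any repair and condition on the light nodes of $U$. We claim that $X$ and $X'$ are independent. For a positive distribution, two blocks are independent if every pair across the blocks is independent given the remaining variables [19].

In case (a), consider the nodes up to $j$. The second block is $X'$ with the label of $j$, and the first block is everything else. Given the rest, $X$ depends only on the label of $d$, and $X'$ depends only on the label of $j$. The label of $j$ is independent of the earlier labels given the light nodes. This covers all pairs.

In case (b), consider the nodes before $j$, and let the second block be $X'$ alone. Again $X$ depends only on the label of $d$. The heavy nodes present are jointly independent of $w'$ given the other light nodes, because none is its child. This proves the claim.

By Lemma 4.2(1), and by averaging over any extra conditioning, the laws of $X$ and $X'$ are within $\delta$ of feasible laws $\mu$ and $\mu'$. The set $C=\{a:\mu'(a)\ge1/(2n)\}$ is a vertex cover. On a no-instance its complement has at most $k-1$ vertices, so $\mu(C)\ge1/k$. Hence $P(X=X')\ge1/(2nk)-2\delta\ge\eta$. ∎

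#### The reductions cover every case

*Proof of Theorem 2.3(3).* List the heavy nodes in order as $v_1=d,v_2,\dots$. Let $i,j$ be the first consecutive pair for which the edge $i\to j$ or an inclusion in (S2) fails. Call the path $d\to\dots\to i$ the *prefix*. It satisfies (S2).

First, *if $i$ is not a parent of $j$, then any probes from $i$ and $j$ are disjoint.* Otherwise, their first common node is neither $i$ nor $j$, since no node lies between these two. Its two predecessors are in $W$, so they are adjacent by (S1).

Among edges that join the two probes before they meet, take one whose head is earliest. If the head had a predecessor on its own probe, (S1) would give such an edge with an earlier head. So the head is $j$ and the tail is $i$, a contradiction.

We now distinguish four cases.

**Case 1: $j$ has no heavy parent.** Lemma 2.4(3) and the absence of (O1) give a source at $j$. For the first source, follow the prefix to its first $U$-node, continuing along a probe from $i$ if necessary. The two probes are disjoint, so Lemma 4.5(a) applies.

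**Case 2: $j$ has a heavy parent, but $i$ is not a parent of $j$.** Form a tree from $w$, the prefix, an edge from the prefix to $j$, and probes from $i$ and $j$. Use Agreement with $f=i$ and $g=j$.

**Case 3: $i\to j$, and some $c\in\mathrm{Pa}(i)\cap U$ is not a parent of $j$.** Consider the path through $w$, the prefix and a probe from $j$.

* If $c$ is heavy, it lies on the prefix. Use Agreement with $f=c$ and $g=j$.
* If $c$ is light and $i\in U$, use Signal.
* If $c$ is light, $i\in W$ and the prefix meets $U$, let $y$ be its first $U$-node. By (S2), $y\to i$. Shorten the path along this edge and use Tilt.
* Otherwise $c$ is light and the prefix lies in $W$. Let $v_l$ be the first child of $c$ on the prefix. A probe from $v_l$ through $j$ misses $c$. If $l>1$, the parents $v_{l-1}$ and $c$ of $v_l$ form (O1). If $l=1$, we get (O1) when $c=b$, and (O3) otherwise by Lemma 2.4(1). So this possibility does not occur.

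**Case 4: $i\to j$ and $\mathrm{Pa}(i)\cap U\subseteq\mathrm{Pa}(j)$, but $j$ has a $W$-parent $w'\notin\mathrm{Fa}(i)$.** The node $w'$ precedes $i$ and is not adjacent to it, so $i\in U$ by (S1). Also $b\to j$.

* If $w'$ is heavy, attach $w'\to j$ and a probe from $j$ to the prefix. Use Agreement with $f=w'$ and $g=i$.
* If $w'$ is light and is a parent of a prefix node, then it is a parent of $d$ by (S2). Choose $w=w'$, and use Agreement with $f=w$ and $g=i$.
* Otherwise $(w',i,j)$ is a source, since (O1) is absent, and Lemma 4.5(b) applies.

In every case, Lemma 4.3 gives an inverse-polynomial gap for a query with two strata. ∎

### 4.4 Exact certification

**Proposition 4.6.** *For a serial diagram with a heavy node, deciding whether $\mathrm{CUB}\le1/2$ is coNP-hard for $K=1$.*

*Proof.* We adapt Matsui's construction [17]. Take a Subset Sum instance with positive integers $a_1,\dots,a_n$ and an integer target $0<T<\sum_i a_i$. Consider the full-dimensional polytope
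$$0\le x_i\le1,\qquad\max(0,x_i+x_j-1)\le y_{ij}\le1\ \ (i>j),\qquad\Bigl|\sum_ia_ix_i-T\Bigr|\le\tfrac12.$$
Put
$$\omega=\sum_i9^ix_i,\qquad \zeta=\sum_i81^ix_i+2\sum_{i>j}9^{i+j}y_{ij},\qquad m_i=\min(x_i,1-x_i).$$
Since $x_i-x_i^2\ge m_i/2$ and $y_{ij}-x_ix_j\ge-m_i$, we have
$$\zeta-\omega^2\ge\sum_i81^im_i/4\ge\sum_im_i.$$
A Boolean solution, with $y_{ij}=x_ix_j$, has $\zeta=\omega^2$. If there is no solution, rounding $x$ shows that $\sum_ia_im_i\ge1/2$. In that case $\zeta-\omega^2\ge2\eta'$ throughout the polytope, where $\eta'=1/(4\max_ia_i)$.

Scale the polytope into a simplex, adding one slack cell. Lemma 2.4(3) and (S2) give a source at $v_1$. Install the control there, and let $Q$ be the control distribution of an interior point. The affine functions $\omega$ and $\zeta$ are now expectations of functions of $X$.

For a sufficiently small rational $\kappa$, a coin lets us define two complementary groups and a classifier with
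$$P(\text{group }1)=q=\tfrac12+\kappa\omega,$$
$$P(h=1,\text{group }1)=\tfrac34q-\tfrac12\kappa\omega-\kappa^2(\zeta-\eta'),$$
$$P(h=1,\text{group }0)=\tfrac14(1-q)-\tfrac12\kappa\omega+\kappa^2(\zeta-\eta').$$
Then
$$F=\frac12+\frac{\kappa^2(\omega^2-\zeta+\eta')}{q(1-q)}.$$
By Lemma 4.2, the attainable laws of $X$ approximate the polytope to any accuracy of polynomial bit length. Choose an accuracy that changes $\omega^2-\zeta$ by less than $\eta'$. Then $\mathrm{CUB}>1/2$ exactly when the Subset Sum instance is solvable. ∎

This completes the proof of Theorem 2.3.

## 5 Related Work

The closest work is [1], which defines CRA, derives closed-form bounds and trains against them. Range semantics for aggregation come from Arenas, Bertossi and Chomicki [2]. Our classification is modeled on the trichotomy of Koutris and Wijsen for primary keys [3]; see [4] for range answers to aggregate queries. Those results concern repairs obtained by deleting tuples.

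Bareinboim, Tian and Pearl [5] characterize when a conditional distribution is recoverable from selected data. Evans and Didelez [6] show that independences in the population constrain the selection weights, and Section 4 builds on that phenomenon. Armen and Evans [7] give general reductions for Bayesian networks under selection. Chen and Mooij [8] solve identification for ancestral graphs under selection, and they list sharp bounds as a further direction.

Cortes-Gomez et al. [9] bound conditional means under moment constraints by linear programming, without the independences of a diagram. Duarte et al. [10] obtain sharp causal bounds by polynomial programming, and Fawkes et al. [11] apply causal sensitivity analysis to fairness. Liu, Molinari and Velez [12] derive sharp regions under selective labels. Bläser et al. [13] study causal satisfiability with graph constraints. None of these works classifies fixed diagrams by the approximability of their ranges.

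Several techniques are borrowed. The linearization (1) is analogous to the use of perfect recall in extensive games [14]. Agreement and Signal draw on hardness ideas for imperfect recall and team decisions [14, 15]. The geometric grid follows multiobjective approximation [16], and the polytope in Proposition 4.6 follows Matsui [17].

## 6 Conclusions

For strictly positive tables over observed attributes, and unless P = NP, the serial diagrams are exactly those that admit an approximation scheme for the sharp consistent range with any fixed number of strata. The diagrams without heavy nodes are exactly those that admit exact polynomial-time computation.

The exponents of our algorithms grow quickly with the diagram. The general lower bound uses two strata and inverse-polynomial accuracy, so it leaves open which non-serial diagrams become tractable with one stratum or constant error. Sampling error, latent attributes and external tables are outside the classification.
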